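# The Privacy Cost of Auditable Machine Unlearning Is the Fourth Root of the Number of Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of Machine Unlearning (MU) protect the people who leave a dataset, but they may expose the people who stay. Recent work bounds this leakage for fixed model pairs under Gaussian observation noise, and asks whether an audit can be sound, private and resilient to forgery at once. We determine the worst-case cost of such an audit up to logarithmic factors.

First, we give a standard classification task on which *every* model owner who keeps passing a simple behavioral audit exposes retained records, unless its dataset is larger than private learning requires by a factor of about $T^{1/4}$. Here $T$ is the number of deletions, which arrive in random order. Second, we show that this factor suffices for *every* task. Any differentially private learner can be turned into a deterministic function of the current data and a secret seed, whose whole sequence of retrained models is differentially private. Such a learner unlearns exactly and leaves the owner nothing to forge.

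Consequently, properly learning a class of $2^k$ classifiers takes $O(k)$ samples with privacy alone or with unlearning alone. With both, it takes $\tilde\Theta(k^{4/3})$ samples in the worst case when half of the records are deleted. For worst-case deletion orders, the optimal factor is $T^{1/3}$.

## 1 Introduction

*Machine Unlearning* (MU) [2, 3] asks a model owner to answer a deletion request with a model that looks as if the deleted record had never been used. It is the main technical proposal for honoring the right to erasure in learned systems. An owner can skip the work or fabricate evidence of it [4, 5], so MU needs audits.

However, an auditor also learns about the records that remain. Tang, Joshi and Kundu [1] lower-bound this leakage by the accuracy of the audit and an alignment coefficient. The coefficient depends on the learning algorithm and the queries, and it can be zero. Their theorem therefore leaves open whether a careful owner could avoid the leakage. They also ask whether one protocol can be sound against a dishonest owner, private for the retained set, and resilient to forgery.

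In this paper, we answer both questions for an owner who serves a stream of requests. We prove the following claim:

> Suppose a task can be learned with differential privacy (DP) from $n_0$ samples. Then $\tilde O(n_0T^{1/4})+2T$ samples suffice to serve $T$ randomly ordered deletions with exact unlearning, an audit that cannot be forged, and DP for the entire transcript. The factor $T^{1/4}$ is necessary. Below it, on a standard task, an honest-but-curious auditor identifies retained records from the transcript of any owner who keeps passing its audits.

The lower bound (Theorem 3.1) assumes nothing about the owner's algorithm or its noise. An accurate model must fit its training data slightly better than fresh data. Once enough records have been deleted, the auditor can see this bias on them, and the model can never pass again. The owner must keep producing new models, and each one carries new evidence about the same retained records.

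The upper bound (Theorem 3.5) has to cope with the fact that exact unlearning changes the output distribution at every deletion. Independent retraining pays a factor $\sqrt T$ by composition. We instead move among a few candidate models in a way that gives every release exactly the right distribution and hides the timing of the moves.

## 2 Related Works

### 2.1 Machine Unlearning

Three lines of work combine MU with privacy for the remaining data.

(i) **Definitions.** Chourasia and Shah [6] show that privacy for the remaining records is needed to protect deleted ones under adaptive requests. Kaplan et al. [8] introduce private retroactive algorithms. These are DP under continual observation, and the joint law of their future answers is as if the deleted records had never been inserted. Cohen et al. [9] compare this notion with continual DP alone. Our construction meets the joint requirement for deletion streams. Our lower bound needs only a weak marginal requirement. It uses a task whose valid answers are many and far apart, so that adding noise to an answer cannot mask its history.

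(ii) **Attacks.** Cohen, Kohen, Nissim and Stemmer [7], building on Jain et al. [10], design tasks in which chosen deletions change the correct answer and so reveal the remaining data. In our main lower bound the deletions are random and the set of correct answers never changes. Compliance itself forces the leakage.

(iii) **Couplings.** Ullah et al. [11] obtain exact unlearning by coupling consecutive output distributions. Asi et al. [12] use rarely switching couplings for private online learning, with rates of order $T^{1/3}$. Those analyses pay for each change of model. Ours pays for each candidate model, however often it is revisited.

To our knowledge, neither the exponent $1/4$ nor a general transformation attaining it was known.

We write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for every event $E$, and vice versa. A learner is $(\varepsilon,\delta)$-DP if this holds for its outputs on datasets that differ in one record.

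**Definition 1 (Unlearning Scheme).** Let $D=(z_1,\dots,z_n)$. An *order* $\sigma$ is a sequence of $T\le n/2$ distinct indices, and $D_t$ is $D$ without the first $t$ of them. The *retained set* is $D_T$. A scheme releases models $\theta_0,\dots,\theta_T$, where $\theta_t$ may depend on $D$, the first $t$ requests and private coins. The scheme is:

- *weakly compliant* with a learner $\mathcal A$ if $\theta_t\approx_{1,1/2}\mathcal A(D_t)$ for all $D,\sigma,t$;
- *exact* if these two laws are equal;
- *seeded* if $\theta_t=F(D_t;\omega)$ for a deterministic $F$ and one data-independent seed $\omega$.

A seeded scheme is exact for the learner $F(\cdot\,;\omega)$ with a random seed. Its whole state is $(D_t,\omega)$.

### 2.2 Auditing Machine Unlearning

Behavioral audits query the released model [1], and leakage from the retained set has also been observed empirically [15]. Proofs of unlearning certify the owner's computation by trusted hardware [13] or cryptography [14]. Forgery attacks [4, 5] exploit the choices that such a check leaves to the owner, such as the minibatches. Neither kind of audit hides the sequence of served models, so we define privacy for that sequence.

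**Definition 2 (Transcript Privacy).** A scheme is *$(\varepsilon,\delta)$-private* if the following holds for all $D,D'$ that differ at one index $i$. For uniformly random $\sigma$, conditioned on any deletion time of $i$ (including "never"), the two laws of $(\sigma,\theta_0,\dots,\theta_T)$ satisfy $\approx_{\varepsilon,\delta}$. The scheme is *retained-private* if this is required only when $i$ is never deleted. Either property holds *for every order* if it holds for each fixed $\sigma$.

Our attack belongs to the fingerprinting family [16, 17], and the bias of a privately selected candidate is the phenomenon used by Steinke and Ullman [18]. The new step is to show that an audit forces many *distinct* selections.

## 3 Repeated Auditing of Machine Unlearning

### 3.1 Threat Model

**Goals.** The owner wants its audits accepted and may produce its models in any way. The auditor follows the protocol and then tries to identify retained records.

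**Access.** The owner knows $D$, the protocol, past requests and past verdicts. It sees neither future requests nor the auditor's surrogate samples. For the lower bound, the auditor has only the deleted records, surrogate samples, and answers to fixed queries. For the upper bound, it may see every model in full and every record except the target.

**Assumptions.** Requests arrive in uniformly random order unless we say otherwise. The letters $C,c$ denote positive absolute constants. We use standard concentration inequalities [28] and two facts about DP [26]:

- **Gaussian shift.** If $\|u\|_2\le\lambda$, then $\mathcal N(0,I)\approx_{\lambda^2/2+\lambda\sqrt{2L},\;e^{-L}}\mathcal N(u,I)$.
- **Composition.** If $H$ independent components each satisfy $\approx_{\varepsilon_1,\delta_1}$, then the tuples do so with parameters $\varepsilon_1\sqrt{2HL}+H\varepsilon_1(e^{\varepsilon_1}-1)$ and $H\delta_1+e^{-L}$.

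### 3.2 Compliance Forces Leakage

**The task.** Let $\mathcal V$ be a set of $2^k$ unit vectors in $\mathbb R^d$, where $d=4k^3$, with $|\langle v,v'\rangle|\le1/k$ for $v\ne v'$. Random vectors in $\{\pm d^{-1/2}\}^d$ give such a set, because each pair fails with probability at most $2e^{-2k}$. A model $v\in\mathcal V$ has logit $\langle v,x\rangle$ and predicts its sign.

A learner is *accurate* if, for every distribution, with probability at least $0.9$ it returns a $v\in\mathcal V$ whose accuracy is within $0.05$ of the best in $\mathcal V$. The exponential mechanism is accurate and $(1,0)$-DP with $O(k)$ samples [20].

**The population.** Draw $\mu\sim\mathcal N(0,I/k)$, unknown to both parties. Records $(x,y)$ are i.i.d., with $y$ uniform in $\{\pm1\}$ and $z:=yx\sim\mathcal N(\mu,I)$ independent of $y$. We refer to a record by its $z$. The accuracy of $v$ is $\Phi(\langle v,\mu\rangle)$, where $\Phi$ is the standard normal distribution function.

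**Parameters.** Let $n\ge k\ge2$ and $L\ge3\ln n$, and set
$$q=k/n,\qquad \Delta=q/40,\qquad B=82+\sqrt{2L}.$$
Fix an integer $m$ with $2B^2L/\Delta^2\le m\le T$, and let $R=\lfloor T/m\rfloor$. From $Rm\le n/2$ and $n\ge k$ we get
$$k\ge6400B^2L,\qquad R\le k,\qquad n\Delta^2/4\ge RB^2L.\tag{1}$$
Let $U_r$ be the $r$-th batch of $m$ deleted records. Let $g_v(z)$ be the margin $\langle v,z\rangle$ clipped to $[-B,B]$. Write $g_v(S)$ for its average on a set $S$, and $\bar g(v)$ for its population mean.

> **Game 1 (Compliance).** After deletion number $rm$, for $r=1,\dots,R$:
> 1. Query the logits at the $d$ basis vectors to read a vector $v_r$. Reject if $v_r\notin\mathcal V$.
> 2. Compute the average $h_r$ of $g_{v_r}$ on $m$ fresh surrogate records.
> 3. Accept if and only if $h_r\ge3/4$ and $g_{v_r}(U_s)\le h_r+2\Delta$ for all $s\le r$.

> **Game 2 (Curiosity).** Let $K\geq 1$ be the number of accepted rounds. Flag a target $z$ if
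> $$\mathsf{score}(z):=\frac1K\sum_{r\text{ accepted}}\big(g_{v_r}(z)-h_r\big)\ge12\Delta.$$

Game 1 is the usual check that a model is useful and does no better on the forgotten data than on test data. Game 2 reuses its transcript and makes no further queries.

**Theorem 3.1 (Privacy-Audit Transfer for Arbitrary Owners).** *For every owner strategy, the following holds with probability at least $1-ne^{-L}$. If $K\ge1$ rounds are accepted, then:*

1. *the $K$ accepted models are distinct;*
2. *Game 2 flags at least $k/(8B)$ retained records;*
3. *Game 2 flags a fresh record with probability at most $\exp(-Kq^2/53)$.*

The smallest allowed $m$ is $\Theta(L^2/q^2)$. With this choice, an owner who passes a constant fraction of its audits faces a false positive rate of $\exp(-\Omega(Tq^4/L^2))$. This is at most $e^{-L}$ when $n\le c\,kT^{1/4}/L^{3/4}$.

We first collect the probabilistic estimates. Let $\bar z$ be the mean of $D$.

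**Lemma 3.2 (Typical Transcripts).** *With probability at least $1-ne^{-L}$, the following hold for all $v\in\mathcal V$ and all $r$ with $v_r\in\mathcal V$:*

- (G1) $|\bar g(v)-\langle v,\mu\rangle|\le\Delta$ *and* $|g_v(D)-\langle v,\bar z\rangle|\le\Delta$;
- (G2) $\langle v_r,\bar z\rangle\ge(1+q)\langle v_r,\mu\rangle-\Delta$;
- (G3) $|h_r-\bar g(v_r)|\le\Delta$;
- (G4) $g_{v_r}(S)\ge g_{v_r}(D_{rm})-\Delta$ *for* $S=D_T$*, and for* $S=U_{r+1}$ *if* $r<R$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1.* Assume (G1)–(G4). Let round $r$ be accepted, and put $v=v_r$. By (G3) and (G1), $\langle v,\mu\rangle\ge3/4-2\Delta\ge0.7$, so $q\langle v,\mu\rangle\ge28\Delta$. Then (G1) and (G2) give
$$g_v(D)\ge\bar g(v)+25\Delta .$$
Acceptance and (G3) give
$$g_v(U_s)\le\bar g(v)+3\Delta\qquad(s\le r).\tag{2}$$
The set $D$ is the union of these batches and $D_{rm}$, so $g_v(D_{rm})\ge\bar g(v)+25\Delta$. By (G4),
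$$g_v(D_T)\ge\bar g(v)+24\Delta,\qquad g_v(U_{r+1})\ge\bar g(v)+24\Delta\quad\text{if }r<R.\tag{3}$$
If $v$ were accepted again later, (2) would apply to $U_{r+1}$ and contradict (3). This proves the first claim.

By (3) and (G3), the average score on $D_T$ is at least $23\Delta$. Every score is at most $B$, so a fraction of at least $11\Delta/B$ of $D_T$ is flagged. As $|D_T|\ge n/2$, this is at least $11k/(80B)\ge k/(8B)$ records.

Any $K\le k$ distinct vectors of $\mathcal V$ have a Gram matrix of norm at most $2$. The sum of their functions $g_v$ is therefore $\sqrt{2K}$-Lipschitz. So the score is a $\sqrt{2/K}$-Lipschitz function of a fresh Gaussian record, and its mean is at most $\Delta$ by (G3). Gaussian concentration bounds the flagging probability by $\exp(-(11\Delta)^2K/4)\le\exp(-Kq^2/53)$. ∎

Compliant owners pass Game 1 often. This gives a lower bound that does not refer to any particular audit.

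**Corollary 3.3 (Cost of Weak Compliance).** *Let $k$ be sufficiently large and $L=3\ln n$. Suppose a scheme is weakly compliant with a learner that is accurate at all sample sizes in $[n-T,n]$. If the scheme is $(\varepsilon,1/n)$-retained-private, then $e^\varepsilon-1\ge\Delta\sqrt{R/2}$. In particular, if $T\ge C\ln^2n/q^2$, then*
$$e^\varepsilon-1\ \ge\ c\,q^2\sqrt T/\ln n .$$

*Proof.* See Appendix B. ∎

**Remark 3.4 (Scope).** Corollary 3.3 concerns only the served models, so a cryptographic proof of unlearning cannot avoid it. The number of exposed records in Theorem 3.1 is optimal up to the factor $B$. Indeed, an owner who always retrains on the first $O(k)$ surviving records never uses more than $O(k)$ retained ones.

### 3.3 Constructing a Private and Unforgeable Audit

Let $\mathcal A$ be any learner that takes $n_0\ge2$ records and has a finite model space $\Theta$. For a dataset $S$, let $\pi_S$ be the law of $\mathcal A$ on $n_0$ records drawn from $S$ without replacement. On i.i.d. data, a sample from $\pi_S$ has exactly the accuracy of $\mathcal A$. In this section we set
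$$q=n_0/n,\qquad L=6\ln(n/\delta).$$

**Theorem 3.5 (Private Seeded Unlearning).** *There is a constant $C$ for which the following holds for all $\varepsilon,\delta\in(0,1]$. If $\mathcal A$ is $(1,e^{-L})$-DP, then there is a seeded scheme with $F(S;\omega)\sim\pi_S$ for every $S$ of size in $[n-T,n]$ that is:*

- (a) *$(\varepsilon,\delta)$-private, provided that $CL^4(q+q^2\sqrt T)\le\varepsilon$;*
- (b) *$(\varepsilon,\delta)$-private for every order, provided that $CL^4(q+q^{3/2}\sqrt T)\le\varepsilon$.*

Part (a) needs $n=\tilde O(n_0/\varepsilon+n_0T^{1/4}/\sqrt\varepsilon)+2T$ records. It matches Corollary 3.3 in both $q$ and $T$.

The construction samples by a Poisson race [21]. Each competitor has its own Gaussian path, as in max-stable processes [22], and the path is the binary-tree noise of private continual counting [24, 25]. Liu et al. [23] perturb a Poisson race for another purpose, the compression of DP mechanisms. The time scale $1/q^2$ below is the one behind the quadratic relation between privacy and replicability [19].

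**Epochs.** Define $\kappa(\ell)=111\,q\sqrt{L\ell}$ in case (a), and $\kappa(\ell)=78\,q\ell$ in case (b). Let $W$ be the largest power of two with $W\le n$ and $\kappa(W-1)\le1/2$. We split time into epochs of $W$ steps. By the maximality of $W$, the number of epochs is $O(1+Tq^2L)$ in case (a) and $O(1+Tq)$ in case (b).

**Noise paths.** For each proper dyadic subinterval $I$ of $\{0,\dots,W-1\}$, draw an independent $\xi_I\sim\mathcal N(0,L^{-2})$. Put $N_s=\sum_{I\ni s}\xi_I$. Each $N_s$ has variance $\nu=L^{-2}\log_2W\le1/L$.

**The seed.** For each epoch and each $\theta\in\Theta$, the seed contains an independent rate-one Poisson process on $(0,\infty)$. Each point $\gamma$ of it carries its own independent noise path $N$.

**The learner.** On input $S$, write $n-|S|=jW+s$ with $0\le s<W$. Among the points $(\theta,\gamma,N)$ of epoch $j$, find the one minimizing
$$\frac{\gamma}{\pi_S(\theta)\,e^{N_s}},$$
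and let $F(S;\omega)$ be its $\theta$.

The main estimate says that one record's effect on these weights varies slowly enough for the tree noise to hide it throughout an epoch. Fix neighbors $D,D'$. In case (a), condition on the deletion time of the differing record; in case (b), fix the order. Within one epoch, let $p_s$ and $p'_s$ be the laws $\pi$ of the two current datasets at step $s$. If time $T$ falls inside the epoch, we keep the datasets constant afterwards.

**Lemma 3.6 (Slowly Varying Influence).** *Assume $q\le1/6$. There is a set $\mathsf{Bad}\subseteq\Theta$, depending on $\sigma$, such that*
$$\mathbb E_\sigma\big[p_s(\mathsf{Bad})+p'_s(\mathsf{Bad})\big]=O(n^2e^{-L})\qquad\text{for every }s.$$
*For every $\theta\notin\mathsf{Bad}$ and every $s$, we have $0<p_s(\theta)\le5p_0(\theta)$ and $0<p'_s(\theta)\le5p'_0(\theta)$. Moreover, $u_s:=\ln(p'_s(\theta)/p_s(\theta))$ satisfies*
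$$|u_0|=O(q),\qquad u_s-u_0=\sum_{I\ni s}c_I,\qquad\sum_Ic_I^2=O(q^2L)$$
*for some coefficients $c_I$ indexed by the proper dyadic intervals.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.5.* For large $C$, either hypothesis implies that $qL^4$ is small, $n$ is large, and $L\le n$.

*Step 1: the marginals are exact.* Fix the order and an epoch. Deletions only shrink the dataset, so $p_0(\theta)=0$ implies $p_s(\theta)=0$, and such models never win. Sort the other points by $\Gamma=\gamma/p_0(\theta)$. This gives a rate-one Poisson process $\Gamma_1<\Gamma_2<\cdots$ with i.i.d. marks $(\theta^\ell,N^\ell)$, where $\theta^\ell\sim p_0$ is independent of $N^\ell$. The winner at step $s$ minimizes $\Gamma_\ell/Z_{\ell,s}$, where
$$Z_{\ell,s}=\frac{p_s(\theta^\ell)}{p_0(\theta^\ell)}\,e^{N^\ell_s}.$$
By the Poisson mapping theorem, the values $\Gamma_\ell/Z_{\ell,s}$ form a Poisson process of rate $\mathbb EZ_{\ell,s}=e^{\nu/2}\ge1$. Its marks follow the original law tilted by $Z_{\ell,s}$. Thus the winner's model has law $p_s$, its noise $N_s$ has law $\mathcal N(\nu,\nu)$, and the winning value is exponential with rate at least one. In particular, $F(S;\omega)\sim\pi_S$.

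*Step 2: only $O(L)$ candidates matter.* Except with probability $2e^{-L}+p_s(\mathsf{Bad})$, the winning value is at most $L$, the winner has $N_s\le3$, and its model is not bad. Its $\Gamma$ is then at most $5e^3L\le105L$. For $M=\lceil200L\rceil$, a Chernoff bound gives
$$\Pr[\Gamma_M\le105L]\le e^{(e-1)105L-M}\le e^{-L}.$$
Let $\beta=\beta(\sigma)$ be the sum of $p_s(\mathsf{Bad})+p'_s(\mathsf{Bad})$ over all epochs and steps. There are at most $2n$ terms, so $\mathbb E\beta=O(n^3e^{-L})$. Under either dataset, restricting every race to its first $M$ points changes the transcript with probability at most $3ne^{-L}+\beta$.

*Step 3: each candidate is private.* The restricted transcript is a function of the $\Gamma_\ell$ and of the variables
$$V_\ell=\big(\theta^\ell,(\ln Z_{\ell,s})_{s<W}\big),\qquad\ell\le M,$$
from all epochs. The law of the $\Gamma_\ell$ does not depend on the data. The $V_\ell$ are independent of them and of each other.

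For $\theta\notin\mathsf{Bad}$, the probabilities of $\theta^\ell=\theta$ under $D$ and $D'$ differ by a factor $e^{O(q)}$. Given $\theta^\ell=\theta$, passing from $D$ to $D'$ adds $u_s-u_0$ to $\ln Z_{\ell,s}$. This is the same as shifting each $\xi_I$ by $c_I$. In units of the standard deviation $1/L$, the shift has norm $O(qL^{3/2})$. The Gaussian shift bound gives
$$V_\ell\approx_{\varepsilon_1,\delta_1}V'_\ell,\qquad\varepsilon_1=O(qL^2),\qquad\delta_1=O(e^{-L}+\beta).$$

*Step 4: composition.* There are $H=O(L(1+T/W))=O(n^2)$ such variables. Hence
$$\varepsilon_1\sqrt{2HL}=O\big(qL^3\sqrt{1+T/W}\big).$$
By the bounds on the number of epochs, this is at most $\varepsilon/2$ in both cases when $C$ is large. Then $H\varepsilon_1(e^{\varepsilon_1}-1)\le\varepsilon/2$ as well. Together with Step 2, for each $\sigma$ the transcripts are indistinguishable with parameters $\varepsilon$ and $O(n^2(e^{-L}+\beta))$. Averaging over $\sigma$ makes the second parameter $O(n^5e^{-L})\le\delta$. ∎

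A seeded scheme can be audited by an equality check. We use a *sealed verifier*, the idealization of the trusted hardware in [13]. It records $D$ and the requests, draws $\omega$, and gives $\omega$ to the owner but not to the auditor. At each time $t$, it tells the auditor only whether the served model equals $F(D_t;\omega)$.

**Corollary 3.7 (Sound, Private and Unforgeable Audit).** *Under the hypotheses of Theorem 3.5, with requests chosen independently of $\omega$:*

1. *an honest owner is always accepted, and the transcript with its verdicts is $(\varepsilon,\delta)$-private;*
2. *for every owner strategy, every $D,\sigma,t$ and every $E\subseteq\Theta$,*
$$\Pr[\theta_t\text{ is accepted and }\theta_t\in E]\le\pi_{D_t}(E).$$

*Proof.* The verdicts of an honest owner are constant, so they add nothing to the transcript. An accepted model equals $F(D_t;\omega)$, which has law $\pi_{D_t}$. ∎

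Exactly one model passes at each time, and it does not depend on the deleted records. The owner supplies no log, batch order or randomness that it could forge. The equality check is standard. Theorem 3.5 makes it safe to publish the results of $T$ retrainings with the same seed.

**Corollary 3.8 (The Exponent 4/3).** *Fix $a\ge1$, and take $\varepsilon=1$, $\delta=n^{-a}$ and $T=\lfloor n/2\rfloor$. Every class of $2^k$ classifiers has an accurate, seeded, private scheme with $n=O(k^{4/3}\log^{8/3}k)$. For the class $\mathcal V$, every retained-private scheme with $n\ge k$ that is weakly compliant with an accurate learner has $n=\Omega(k^{4/3}/\log^{2/3}k)$.*

*Proof.* For the upper bound, apply Theorem 3.5(a) to the exponential mechanism, with $n_0=O(k)$. For the lower bound, either $T<Cn^2\ln^2n/k^2$, which forces $n=\Omega(k^2/\log^2k)$, or Corollary 3.3 gives $k^2n^{-3/2}=O(\ln n)$. ∎

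Either requirement alone needs only $O(k)$ records. For privacy, train once and never update. For unlearning, retrain after every request.

## 4 Discussion and Future Work

### 4.1 From Random to Worst-Case Requests

The exponent $1/3$ in Theorem 3.5(b) is also optimal. The argument adapts the constructions of [10, 7], in which deletions change the question being asked.

**Proposition 4.1.** *There is a task with a $(1,\delta_0)$-DP learner on $O(k\log(k/\delta_0))$ records for which the following holds. Let $\varepsilon\le1$ and $\delta<1/(96n)$. Suppose a scheme is exact for a learner that solves the task at all sizes in $[n-T,n]$, and is $(\varepsilon,\delta)$-private for every order. Then $\varepsilon\ge c\,(k/n)^{3/2}\sqrt T$.*

*Proof.* See Appendix D. ∎

### 4.2 Tasks That Avoid the Cost

The factor $T^{1/4}$ is a worst case over tasks. For smooth regularized convex models, of the kind studied in [1], the retained set can be protected at the cost of a single release.

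**Proposition 4.2.** *Let $\ell(\cdot,z)$ be convex and $C^3$, with its first three derivatives bounded in operator norm by $G$. Let $\theta^*(P)$ minimize $\mathbb E_{z\sim P}\ell(\theta,z)+\frac\lambda2\|\theta\|^2$, where $\lambda>0$, and let $P_t$ be the empirical distribution of $D_t$. For $\varepsilon\le1$ and $\delta\le1/2$, the seeded scheme*
$$\theta_t=\theta^*(P_t)+\xi_0+T^{-1/2}(\xi_1+\dots+\xi_t),\qquad\xi_j\sim\mathcal N(0,\varsigma^2I)\ \text{i.i.d.},$$
*is $(\varepsilon,\delta)$-retained-private for every order, for some $\varsigma=O_{G,\lambda}\big(\sqrt{\ln(1/\delta)}/(\varepsilon n)\big)$.*

*Proof.* Differentiate the stationarity equation twice with respect to the weights of $P$. The Hessian of the objective is at least $\lambda I$, so the first two derivatives of $\theta^*$ are $O_{G,\lambda}(1)$ with respect to the $\ell_1$ norm on weights.

Replacing a retained record adds a signed measure $\eta_t$ to $P_t$. We have $\|\eta_t\|_1=O(1/n)$, $\|P_{t+1}-P_t\|_1=O(1/n)$ and $\|\eta_{t+1}-\eta_t\|_1=O(1/n^2)$. The model moves by
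$$u_t=\int_0^1\mathrm D\theta^*(P_t+a\eta_t)[\eta_t]\,da,$$
so $\|u_0\|=O(1/n)$ and $\|u_{t+1}-u_t\|=O(1/n^2)$. The corresponding shift of $(\xi_0,\dots,\xi_T)$ has squared norm $\|u_0\|^2+T\sum_t\|u_{t+1}-u_t\|^2=O(1/n^2)$. The Gaussian shift bound finishes the proof. ∎

Here the model can follow the deletions by small moves, whereas in Sec. 3.2 it must jump between nearly orthogonal solutions. Characterizing the cost for each individual task remains open.

## 5 Conclusion

**Contributions.** We proved that passing repeated unlearning audits can force any owner to expose retained records, even when the deletions are random. We also showed that every private learner can be made exactly unlearning, private over its whole transcript, and auditable without room for forgery. The bounds meet, up to logarithmic factors, at a sample overhead of $T^{1/4}$ for random orders and $T^{1/3}$ for worst-case orders.

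**Limitations.** The main lower bound concerns proper learning; we do not prove it for classifiers outside the class. The general construction evaluates the probabilities $\pi_S(\theta)$ and need not run in polynomial time. The sealed verifier is an idealization. It certifies the served model, and cannot show that the owner kept no other copy of the data. Our upper bounds do not cover requests that adapt to earlier models. We have not optimized constants or logarithmic factors, and we report no experiments.

## References

[1] L. Tang, J. Joshi, A. Kundu. Characterizing privacy-audit alignment in behavioral audit of machine unlearning. arXiv:2606.14518, 2026.

[2] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[3] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[4] A. Thudi, H. Jia, I. Shumailov, N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. USENIX Security, 2022.

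[5] B. Zhang, Z. Chen, C. Shen, J. Li. Verification of machine unlearning is fragile. ICML, 2024.

[6] R. Chourasia, N. Shah. Forget unlearning: Towards true data-deletion in machine learning. ICML, 2023.

[7] A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

[8] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

[9] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, U. Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

[10] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML, 2023.

[11] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

[12] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. NeurIPS, 2024.

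[13] J. Weng et al. Proof of unlearning: Definitions and instantiation. IEEE TIFS, 2024.

[14] T. Eisenhofer et al. Verifiable and provably secure machine unlearning. IEEE SaTML, 2025.

[15] J. Fu, N. Naderloui, D. Zhong, Y. Hong, W. H. Wang. Revisiting privacy leakage in machine unlearning: Membership inference beyond the forgotten set. arXiv:2605.01129, 2026.

[16] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[19] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[20] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

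[21] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[22] Z. Kabluchko, M. Schlather, L. de Haan. Stationary max-stable fields associated to negative definite functions. Ann. Probab., 2009.

[23] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024.

[24] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[25] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[26] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[27] G. Kamath, J. Ullman. A primer on private statistics. arXiv:2005.00010, 2020.

[28] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Proof of Lemma 3.2

**(G1).** Each $\langle v,\mu\rangle$ has variance $1/k$. So $\max_v|\langle v,\mu\rangle|\le2$, except with probability $2^{k+1}e^{-2k}\le2e^{-k}$. Fix such a $\mu$. Put $b=B-2$ and $X=(|\langle v,z-\mu\rangle|-b)_+$. Then $|g_v(z)-\langle v,z\rangle|\le X$, and
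$$\mathbb Ee^{bX}\le1+2e^{-b^2/2}\le1+2/n .$$
Since $b\ge80$, this gives $\mathbb EX\le2/(bn)\le\Delta$, which is the first inequality. For the $n$ records of $D$, it also gives
$$\Pr\Big[\sum_iX_i>n\Delta\Big]\le e^2e^{-bk/40}\le e^{2-2k}.$$
By a union bound over $\mathcal V$, (G1) fails with probability at most $10e^{-k}$. This is at most $e^{-L}$ by (1).

**(G2).** Fix a round $r$ and a string of $r-1$ verdicts. The model $v$ that the owner would serve after these verdicts is a function of $D$, $\sigma$ and its coins. Given those three, $\mu$ has law $\mathcal N\big(\bar z/(1+q),\,I/(n+k)\big)$. So if $v\in\mathcal V$, then $(1+q)\langle v,\mu\rangle-\langle v,\bar z\rangle$ is a centered Gaussian of variance $(1+q)/n\le2/n$. It exceeds $\Delta$ with probability at most $e^{-n\Delta^2/4}$.

There are fewer than $2^R$ pairs of a round and a string. By (1), the total failure probability is at most $2^Re^{-RB^2L}\le e^{-L}$.

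**(G3) and (G4).** Condition on $\mu$, $D$ and the history up to the release of $v_r$. The surrogate records of round $r$ are then i.i.d. Each of $U_{r+1}$ and $D_T$ is a uniformly random subset of $D_{rm}$ of size at least $m$. Hoeffding's inequality holds with or without replacement, so each one-sided deviation has probability at most $e^{-m\Delta^2/(2B^2)}\le e^{-L}$.

The total failure probability is at most $(4R+2)e^{-L}\le ne^{-L}$. ∎

## B Proof of Corollary 3.3

**A compliant scheme often passes.** Distinct $v,v'\in\mathcal V$ satisfy $\mathbb E\langle v-v',\mu\rangle^2\ge2(1-1/k)/k$. The Sudakov–Fernique comparison with $2^k$ independent Gaussians gives
$$\mathbb E\max_v\langle v,\mu\rangle\ge\sqrt{2\ln2}-o(1)>1.1 .$$
The maximum has variance at most $1/k$. For large $k$, it is therefore at least $1$ with probability at least $0.95$.

Let $v=\mathcal A(D_{rm})$ be a retrained model. Since $\Phi(1)-0.05>\Phi(0.8)$, we have $\langle v,\mu\rangle\ge0.8$ with probability at least $0.85$. Given $\mu$, this $v$ is independent of $U_1,\dots,U_r$ and of the surrogate records. So, except with probability $(R+2)e^{-L}$, (G1) holds, $h_r\ge\bar g(v)-\Delta$, and $g_v(U_s)\le\bar g(v)+\Delta$ for all $s\le r$. As $0.8-2\Delta\ge3/4$, the retrained model is accepted with probability at least $0.8$.

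Given $D$, $\sigma$ and the surrogate records, acceptance is a fixed event about the model. By weak compliance, the scheme is accepted in each round with probability at least $(0.8-0.5)/e>0.11$. Thus $\mathbb EK\ge0.11R$.

**Passing costs privacy.** Let $\mathcal K$ be the set of accepted models, and define
$$\psi(z)=\sum_{v\in\mathcal K}\big(g_v(z)-\bar g(v)\big),\qquad|\psi|\le2BR .$$
Let $i$ be a uniformly random retained index. Lemma 3.2 fails with probability at most $n^{-2}$. By Theorem 3.1(1), (3) and (1),
$$\mathbb E\psi(z_i)\ge24\Delta R(0.11-n^{-2})-2BRn^{-2}\ge2\Delta R .$$

Now run the scheme with record $i$ replaced by an independent draw, and still evaluate $\psi$ at the original $z_i$. Write $\mathbb E'$ for expectation in this experiment. Given $\mu$, the point $z_i$ is independent of $\mathcal K$, so $\mathbb E'\psi(z_i)=0$. The function $\psi$ is $\sqrt{2R}$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E'|\psi(z_i)|\le\sqrt{2R}$.

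Given $i$, the order is uniform among those that retain $i$. Also condition on $\mu$, both datasets and the surrogate records. Then $\psi(z_i)$ is the same function of $(\sigma,\theta_0,\dots,\theta_T)$ in both experiments. Applying Definition 2 to its positive and negative parts gives
$$2\Delta R\le\mathbb E\psi(z_i)\le(e^\varepsilon-1)\sqrt{2R}+4BR/n .$$
By (1), $4B/n\le\Delta$, which proves the first bound. For the second, take the smallest allowed $m$, which is $O(L^2/q^2)$, and use $R\ge T/(2m)$. ∎

## C Proof of Lemma 3.6

**Three martingales.** By permuting its input at random, we may assume that $\mathcal A$ is symmetric. Let $i$ be the differing index, and let $J_s$ be the set of surviving indices other than $i$. Then $|J_s|\ge n/2-1\ge n/3$. Define three laws on $\Theta$:

- $a_s$ is the law of $\mathcal A$ on a uniformly random $n_0$-subset of $J_s$;
- $b_s$ and $b'_s$ are its laws on a uniformly random $(n_0-1)$-subset of $J_s$ together with $z_i$ and $z'_i$, respectively.

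Let $w_s$ be $n_0$ divided by the current dataset size while $i$ survives, and $0$ afterwards. This sequence is deterministic, lies in $[0,2q]$, and has total variation at most $4q$. We have
$$p_s=(1-w_s)a_s+w_sb_s,\qquad p'_s=(1-w_s)a_s+w_sb'_s.\tag{4}$$

For $f\in\{a,b,b'\}$ and $x\in J_s$, let $f_s^{+x}$ and $f_s^{-x}$ be $f_s$ conditioned on the subset containing or omitting $x$. Then
$$f_s=(1-\rho)f_s^{-x}+\rho f_s^{+x}\qquad\text{for some }\rho\le3q\le1/2.\tag{5}$$
If $x$ is deleted next, then $f_{s+1}=f_s^{-x}$. If $i$ is deleted next, then $f_{s+1}=f_s$. The average of $f_s^{-x}$ over $x\in J_s$ is $f_s$. So in case (a), each $f_s(\theta)$ is a martingale in $s$.

Swapping a uniformly random element of the subset for $x$, or for $i$, couples the inputs of $\mathcal A$ as neighbors. Therefore, for every $E\subseteq\Theta$,
$$f_s^{+x}(E)\le e\,f_s^{-x}(E)+e^{-L},\qquad b_s(E),\,b'_s(E)\le e\,a_s(E)+e^{-L}.\tag{6}$$

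**The bad set.** Fix $\theta$, and omit it from the notation. Let $\tau$ be the first step $s<W$ at which one of the following fails:

- (R1) $a_0>0$ and $b_0,b'_0\le4a_0$;
- (R2) $f_s^{+x}\le e\,f_s^{-x}+a_0$ for all $f$ and all $x\in J_s$;
- (R3) $|f_s-f_{s'}|\le\kappa(s-s')\,a_0$ for all $f$ and all $s'<s$.

Put $\tau=\infty$ if none fails. Then $\tau$ is a stopping time. Define $\mathsf{Bad}=\{\theta:\tau<\infty\}$.

For $s<\tau$, (R1), (R3) and $\kappa(W-1)\le1/2$ give
$$\tfrac12a_0\le a_s\le\tfrac32a_0,\qquad f_s\le\tfrac92a_0.\tag{7}$$
Then (5) gives $f_s^{-x}\le2f_s\le9a_0$, and (R2) gives $f_s^{+x}\le26a_0$. Hence
$$|f_{s+1}-f_s|\le78\,q\,a_0\qquad(s<\tau).\tag{8}$$

**Its mass under $a_0$.** By (6), the set of $\theta$ that violate any single inequality in (R1) or (R2) has $a_0$-mass at most $e^{-L}$. There are $O(nW)$ such inequalities.

It remains to consider failure of (R3) at time $\tau$. In case (b), (8) rules this out. In case (a), condition on the deletions before the epoch, and apply Azuma's inequality to the stopped martingale $f_{\min(s,\tau)}$. By (8), each of the $O(W^2)$ inequalities in (R3) fails for it with probability at most $2\exp(-111^2L/(2\cdot78^2))\le2e^{-L}$. Summing over $\theta$ with weights $a_0(\theta)$ gives, in both cases,
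$$\mathbb E\,a_0(\mathsf{Bad})=O(n^2e^{-L}).$$

**Its mass at later steps.** In case (b), (5) gives $a_s\le(1-3q)^{-(W-1)}a_0\le2a_0$ for every $\theta$.

In case (a), we have $a_s\le\frac32a_0$ when $s<\tau$. We also have $a_\tau\le3a_0$: either $\tau=0$, or $a_\tau\le2a_{\tau-1}$ by (5). Optional stopping gives
$$\mathbb E[a_s\mathbf 1\{\tau\le s\}]=\mathbb E[a_\tau\mathbf 1\{\tau\le s\}]\le3\,\mathbb E[a_0\mathbf 1\{\tau\le s\}].$$
So $\mathbb E\,a_s(\mathsf{Bad})\le3\,\mathbb E\,a_0(\mathsf{Bad})$ in both cases. By (4) and (6), each of $p_s(\mathsf{Bad})$ and $p'_s(\mathsf{Bad})$ is at most $e\,a_s(\mathsf{Bad})+e^{-L}$. This proves the first claim.

**Models that are not bad.** Let $\theta\notin\mathsf{Bad}$. By (4) and (7), $a_0/3\le p_s\le3a_0$ and $p_0\ge2a_0/3$, and the same holds for $p'$. This gives the ratio bounds.

Put $\phi(w,y)=\ln(1-w+wy)$. By (4),
$$u_s=\phi(w_s,b'_s/a_s)-\phi(w_s,b_s/a_s).$$
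On $[0,2q]\times[0,9]$ we have $|\phi|=O(q)$, $|\partial_w\phi|=O(1)$ and $|\partial_y\phi|=O(q)$. Thus $|u_0|=O(q)$. By (R3) and (7), for $s'<s$,
$$|u_s-u_{s'}|=O\big(|w_s-w_{s'}|+q\,\kappa(s-s')\big).$$

For a proper dyadic interval $I$ with parent $I^+$, define $c_I=u_{\min I}-u_{\min I^+}$. The sum of $c_I$ over $I\ni s$ telescopes to $u_s-u_0$. Among the intervals of length $\ell$, only the $W/(2\ell)$ right children contribute. Their coefficients are increments of $u$ over disjoint time spans of length $\ell$. Using the total variation of $w$, we get
$$\sum_{|I|=\ell}c_I^2=O\Big((4q)^2+q^2\,\frac{W\kappa(\ell)^2}{\ell}\Big)=O(q^2).$$
The last step holds because $\kappa(\ell)^2/\ell$ is nondecreasing and $\kappa(W-1)\le1/2$. There are $\log_2W\le L$ lengths, so $\sum_Ic_I^2=O(q^2L)$. ∎

## D Proof of Proposition 4.1

We use the following bound [27, Theorem 3.3]. There is a constant $c_0\in(0,1]$ such that, for $\varepsilon\le1$ and $\delta<1/(96n)$, every $(\varepsilon,\delta)$-DP estimator of the mean of a product distribution on $\{\pm1\}^d$ from $n$ samples has worst-case mean squared error at least $c_0\min\{d/(\varepsilon n)^2,1\}$ per coordinate. Put $\alpha=c_0/10$.

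**The task.** A record consists of a label in $[k]$ and a sign matrix with $k$ rows and $k^2$ columns. The label is uniform on $\{r,\dots,k\}$ for an unknown $r$. The matrix is independent of the label and has a product distribution. The goal is to estimate the mean of row $r$ with mean squared error at most $\alpha$ per coordinate. A private learner finds $r$ with a Laplace histogram, applies the Gaussian mechanism to that row, and rounds to a finite grid in $[-1,1]^{k^2}$. This takes $O(k\log(k/\delta_0))$ records.

**The reduction.** Let $K=\lceil\alpha Tk/n\rceil\le k$. Given $n$ samples from a product distribution on $\{\pm1\}^{Kk^2}$, use them as the first $K$ rows of $n$ matrices, and fill the other rows with random signs. Attach independent uniform labels from $[k]$. Run the scheme with deletions in increasing order of label.

For $r\le K$, let $t_r$ be the number of labels below $r$. Its mean is at most $\alpha T$, so $t_r\le T$ with probability at least $1-\alpha$. Given such a value of $t_r$, the set $D_{t_r}$ is an i.i.d. sample of the task with parameter $r$. By exactness, $\theta_{t_r}$ estimates row $r$ with error at most $\alpha$ per coordinate. If $t_r>T$, we estimate that row by zero.

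The combined estimator has error at most $2\alpha=c_0/5$ per coordinate. It is $(\varepsilon,\delta)$-DP, because the order depends only on the labels. The cited bound gives $\varepsilon^2\ge5Kk^2/n^2\ge5\alpha Tk^3/n^3$. ∎
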